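\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\alg}{{\ttfamily ResCB}}

\title{\textbf{Model Selection for Contextual Bandits\\ with Identically Distributed Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider model selection for $K$ armed contextual bandits under an assumption that is often stated and seldom used: the reward noise is i.i.d. Let $L$ be the unknown complexity of the smallest hypothesis class that contains the mean reward. For general classes and general noise, it is known that regret $\widetilde O(T^{1-\alpha}L^{\alpha})$ is unattainable for every $\alpha>0$. We show that with i.i.d.\ noise it is attainable if and only if $\alpha\le(\sqrt3-1)/2\approx0.366$. More precisely, for any budget $B\ge\sqrt{KT}$, one algorithm has regret
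\[
\widetilde O\Big(B+\sqrt{KTL}+\min\big\{KTL/B,\ T(K^2/B)^{1/3}\big\}\Big)
\]
for all $L$ at once, and this trade-off is optimal. The algorithm compares the squared residuals of its exploratory rounds with those of all rounds. It does not know the noise variance and makes no assumption on the contexts. The lower bound holds for known Gaussian noise, and for two arms it holds in a perfectly conditioned sparse linear bandit. Finally, the same trade-off governs rewards from every natural exponential family, with one exception: binary rewards.
\end{abstract}

\section{Introduction}

We study model selection for contextual bandits with $K$ arms and horizon $T$. A nested family of hypothesis classes $\cH_1\subset\cH_2\subset\cdots$ is given, and the mean reward lies in one of them. The complexity $L$ of the smallest such class (its log-cardinality, dimension or sparsity) is unknown. An algorithm that is told $L$ can guarantee regret\footnote{$\widetilde O$ hides powers of $\log(KT)$, and of $\log d$ for sparse classes in $\mathbb R^d$. We write $[r]=\{1,\dots,r\}$. The letters $c,C$ denote positive universal constants that may change from line to line.} $\widetilde O(\sqrt{KTL})$, and one would like to come close to this without being told.

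For linear classes, Ghosh, Sankararaman and Ramchandran \cite{GSR21a} give a bound that matches the oracle rate up to an additive term of order $d^2/\gamma^{4.65}$. Here $d$ is the ambient dimension and $\gamma$ is the smallest magnitude of a non-zero coefficient. They ask for guarantees that are uniform in $\gamma$. Their finite armed model follows \cite{FKL19}, with one difference: the noise is an i.i.d.\ sequence added to the mean, so its variance depends on neither the arm nor the context. Their mixture model has the same feature, but their analysis uses only a tail bound on the noise. We ask what the assumption is worth:
\begin{center}
\emph{Which uniform model selection guarantees are possible when the noise is i.i.d.?}
\end{center}

One might expect it to be worth nothing. For a known class, Gaussian and Bernoulli rewards have the same worst-case regret. For Bernoulli rewards, regret $B$ on the smallest class can force regret of order $\min\{T,TL/B\}$ on a larger one, up to logarithms \cite{MZ21}. This rules out every bound of the form $T^{1-\alpha}L^\alpha$, the weakest guarantee asked for in \cite{FKL20}.

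The assumption turns out to change the answer. Suppose that an arm looks worse than the best one by $\Delta$, but that its mean varies with the context by $\pm2\Delta$ in a way that has not been learnt. Learning the pattern may take $L/\Delta^2$ samples. Noticing that there \emph{is} a pattern takes only $1/\Delta^4$ samples, whatever $L$ may be, because the residuals of that arm have excess variance of order $\Delta^2$. A regret budget $B$ pays for $B/\Delta$ samples, so effects larger than $B^{-1/3}$ cannot stay hidden. The baseline variance need not be known, since the greedy rounds supply it. We show that this heuristic gives the exact answer up to logarithms.

\subsection{Our Contributions}

\noindent\textbf{1. A Residual Test that Tunes Exploration -} We give an epoch based algorithm, \alg, that turns any online regression method into a contextual bandit algorithm without knowing how accurate the method is. It doubles its exploration whenever exploratory rounds have significantly larger squared residuals than the average round. Its regret is bounded in terms of the realized prediction error (Theorem~\ref{thm:upper}), with no gap, eigenvalue or distributional condition on the contexts.

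\medskip\noindent\textbf{2. The Optimal Trade-off -} We prove a lower bound that matches in $K$, $T$, $L$ and $B$, up to the cube root of a logarithm (Theorem~\ref{thm:lower}). Both bounds allow the noise variance to range over an interval of length $\varepsilon$, and so interpolate between i.i.d.\ noise and the general case. The threshold $\alpha^*=(\sqrt3-1)/2$ follows. For two arms, the trade-off is already forced by sparse linear bandits (Theorem~\ref{thm:sparse}).

\medskip\noindent\textbf{3. Binary Rewards are the Exception -} The trade-off for i.i.d.\ noise is also the optimal one for rewards from any natural exponential family with at least three support points (Theorem~\ref{thm:nef}). Among these families, the impossibility result of \cite{MZ21} holds only for binary rewards.

\paragraph{Motivating Example:} A news platform rarely recommends a certain outlet, because its average engagement is slightly low. Perhaps every reader is lukewarm about it. Perhaps half of them love it, for reasons that only a much richer model would capture. If the platform records clicks, the two situations produce the same distribution of feedback, since a mixture of coins is a coin. If it records a reading score with additive noise, or a Poisson count of visits, the second situation is overdispersed. The platform can then see that more exploration is warranted long before it can fit the richer model.

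\section{Related Work}

For nested linear classes with i.i.d.\ contexts, {\ttfamily ModCB} \cite{FKL19} has regret $\widetilde O(T^{2/3}L^{1/3})$ or $\widetilde O(T^{3/4}+\sqrt{TL})$, with constants that depend on $K$ and on the smallest eigenvalue of the feature covariance. It estimates differences of square losses between classes, using linearity. Without an eigenvalue condition, \cite{MK22} obtains the exponent $\alpha=1/6$ for choosing between a multi-armed and a linear model, a problem introduced in \cite{CMB20}. Estimators of the optimal value are used in \cite{LKP+23}. Under i.i.d.\ noise, which {\ttfamily ModCB} does not require, we obtain $\alpha=0.366$ for arbitrary classes and contexts.

For general classes, the question was posed in \cite{FKL20}, and \cite{MZ21} showed that the frontier for policy classes is $B+TL/B$, up to logarithms and for fixed $K$. The bounds of \cite{GSR21a,GSR21b,KA21} escape this by depending on how well separated the classes are. Corralling and regret balancing \cite{ALNS17,PDGB20} pay a polynomial price in $L$. Trade-offs for linear bandits with many arms appear in \cite{ZN22,JJC24}. As far as we know, none of these works exploits a constant noise variance.

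Several of our tools are borrowed. The sampling rule is inverse gap weighting \cite{AL99,FR20}, and adjusting it by a misspecification test appears in \cite{KA21}. Our statistic is a sequential form of the Breusch--Pagan test for heteroscedasticity \cite{BP79}. The detection rate $\Delta^{-4}$ is known in sparse regression \cite{ITV10}, where it is lost if the variance is unknown; in a bandit it survives. Our hard instance adapts that of \cite{MZ21}, and the convexity argument for exponential families goes back to \cite{Sha80}.

\section{Prediction Error as a Measure of Complexity}\label{sec:upper}

\subsection{Problem Formulation}

In round $t\in[T]$, the learner sees a context $X_t$, which may depend arbitrarily on the past. It plays $A_t\in[K]$, where $K\ge2$, and receives
\[
Y_t=f^*(X_t,A_t)+\eta_t,\qquad |f^*|\le1 .
\]
The regret is $R(T)=\sum_t r_t$, where $r_t=\max_af^*(X_t,a)-f^*(X_t,A_t)$. Given the past, $X_t$ and $A_t$, the noise satisfies $\E e^{u\eta_t}\le e^{u^2}$ for all real $u$, and its variance $\sigma_t^2$ satisfies
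\begin{equation}\label{eq:spread}
\sigma^2\le\sigma_t^2\le\sigma^2+\varepsilon .
\end{equation}
The \emph{spread} $\varepsilon\in[0,2]$ is known, and the constant $\sigma^2$ is not. I.i.d.\ noise has spread $0$, while $\varepsilon=2$ is no restriction at all.

A \emph{predictor} is any rule that outputs values $\hat f_t(a)\in[-1,1]$, $a\in[K]$, from $X_t$ and the past. Its errors are
\[
e_t(a)=f^*(X_t,a)-\hat f_t(a),\qquad e_t=e_t(A_t),\qquad \cE=\sum_{t=1}^Te_t^2 .
\]
The learner does not observe $\cE$ and has no bound on it.

\subsection{The Residual Contextual Bandit (\alg) Algorithm}

Fix $\delta\in(0,1/2]$, put $\ell=\log(T/\delta)$, and choose a budget $B$ with $\sqrt{KT\ell}\le B\le T$. The algorithm keeps an exploration level $\rho$, which starts at $B/T$ and is constant within an epoch. Let $\hat a_t$ maximize $\hat f_t$, and let $\Delta_t(a)=\hat f_t(\hat a_t)-\hat f_t(a)$. Each arm $a\ne\hat a_t$ is played with probability
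\begin{equation}\label{eq:igw}
p_t(a)=\frac{\rho}{K(\rho+\Delta_t(a))},
\end{equation}
and $\hat a_t$ receives the remaining mass, which is at least $1/K$.

Let $\Lambda=\{2^jB/T:j=0,1,\dots\}\cap(0,1]$. For $\lambda\in\Lambda$ with $\lambda\ge\rho$, define the squared residual and the weight
\[
D_t=\big(Y_t-\hat f_t(A_t)\big)^2,\qquad v_t^\lambda=\frac{\rho}{Kp_t(A_t)\,(\lambda+\Delta_t(A_t))}\in[0,1].
\]
The weight is close to $1$ when the played arm looked much more than $\lambda$ below the best. For a non-empty set $I$ of rounds in one epoch, put
\[
S_\lambda(I)=\sum_{t\in I}v_t^\lambda,\qquad
Z_\lambda(I)=\sum_{t\in I}v_t^\lambda D_t-\frac{S_\lambda(I)}{|I|}\sum_{t\in I}D_t .
\]
A constant noise variance cancels from $Z_\lambda$. The allowance for fluctuations is $\Gamma(S)=C_0(\sqrt{\ell S}+\ell)+\varepsilon S$, where $C_0$ is the universal constant of Appendix~\ref{app:conc}. Apart from calling the predictor, a round takes $O(K+\log T)$ operations.

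\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, budget $B$, spread $\varepsilon$, slack $\delta$, a predictor.
\STATE $\rho\gets B/T$, \ $I\gets\emptyset$
\FOR{$t=1,\dots,T$}
\STATE Observe $X_t$, obtain $\hat f_t$, and play $A_t\sim p_t$ as in \eqref{eq:igw}
\STATE Observe $Y_t$, pass it to the predictor, and add $t$ to $I$
\IF{$Z_\lambda(I)>T\rho^2/K+\Gamma(S_\lambda(I))$ for some $\lambda\in\Lambda$ with $\lambda\ge\rho$}
\STATE $\rho\gets2\rho$, \ $I\gets\emptyset$ \quad (a new epoch begins; the predictor is not restarted)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the Predictor}\label{sec:pred}

The hypothesis classes enter only through the predictor. Let $\pi$ be a prior on a countable set of functions with values in $[-1,1]$. The exponential weights predictor is the mean of $f(X_t,\cdot)$ under weights proportional to $\pi(f)\exp(-\frac18\sum_{\tau<t}(Y_\tau-f(X_\tau,A_\tau))^2)$. We say that $f^*$ \emph{has complexity at most $L$} if some $f$ with $\pi(f)\ge e^{-L}$ satisfies $\|f-f^*\|_\infty\le T^{-1/2}$. The next lemma is standard (see \cite{Cat04}); we include its short proof.

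\begin{lemma}\label{lem:pred}
If $f^*$ has complexity at most $L$, then exponential weights satisfies $\cE\le32L+64\log(1/\delta)+6$ with probability at least $1-2\delta$.
\end{lemma}

For a nested family, list a $T^{-1/2}$-net of $\cH_1$, then one of $\cH_2$, and so on, and give the $i$-th distinct function mass $1/(i(i+1))$. This yields the following complexities.
\begin{itemize}
\item Finite classes, with $f^*\in\cH_{m^*}$: \ $L=2\log(1+|\cH_{m^*}|)$.
\item Sparse linear rewards $\langle\theta^*,\phi(x,a)\rangle$ in $\mathbb R^d$, with $\|\phi\|_\infty\le1$, $\|\theta^*\|_1\le1$ and $d^*$ non-zero coefficients: \ $L=O(d^*\log(dT))$.
\item Linear rewards that use only the first $d^*$ features, with $\|\phi\|_2,\|\theta^*\|_2\le1$: \ $L=O(d^*\log T)$.
\end{itemize}
The sub-Gaussian features of \cite{FKL19,GSR21a} are covered at a logarithmic cost, by discarding a set of contexts of probability $\delta/T$ and rescaling.

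\subsection{Regret Guarantee of Algorithm~\ref{alg}}

The test raises no false alarms, and it misses little. For an epoch $I$, write $\rho_I$ for its level and $\cE_I=\sum_{t\in I}e_t^2$.

\begin{lemma}\label{lem:epoch}
On an event $\mathcal G$ of probability at least $1-\delta$, defined in Appendix~\ref{app:conc}, every epoch $I$ satisfies the following.
\begin{enumerate}
\item[(a)] $\rho_I\le\max\{B/T,\ 2\sqrt{K\cE/T}\}$.
\item[(b)] For every $\lambda\in\Lambda$ with $\lambda\ge\rho_I$, and with $q=\rho_I/\lambda$,
\[
\sum_{t\in I}v_t^\lambda e_t^2\le \frac{T\rho_I^2}{K}+C\big(q\,\cE_I+\sqrt{\ell qT}+\varepsilon q|I|+\ell\big).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every predictor and every $B\in[\sqrt{KT\ell},T]$, with probability at least $1-\delta$, \alg{} satisfies
\[
R(T)\le C\left(B+\sqrt{KT\cE}+\min\left\{\frac{KT\cE}{B},\ \ T\Big(\frac{K^2\ell}{B}\Big)^{1/3}+T\sqrt{K\varepsilon}\right\}\right).
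\]
\end{theorem}

Since $\sqrt{KT\ell}\le B$ and $KT\ell/B\le B$, Lemma~\ref{lem:pred} gives the following.

\begin{corollary}\label{cor:upper}
If $f^*$ has complexity at most $L$ and the predictor is exponential weights, then the bound of Theorem~\ref{thm:upper} holds with $L$ in place of $\cE$, with probability at least $1-3\delta$. With $\delta=1/T$, it also holds in expectation.
\end{corollary}

\begin{remark}
(Matches the oracle on large classes) For $\varepsilon=0$ and $B=K^{1/2}T^{3/4}\ell^{1/4}$, the regret is $O(B+\sqrt{KTL})$. Model selection therefore costs only a constant factor on every class with $L\ge\sqrt{T\ell}$.
\end{remark}

\begin{remark}
(Matches the oracle on the smallest class) For $\varepsilon=0$ and $B=\sqrt{KT\ell}$, the regret is $\widetilde O(\sqrt{KT})$ when $L=\widetilde O(1)$, and it is always $\widetilde O(\sqrt{KTL}+K^{1/2}T^{5/6})$. For general noise and fixed $K$, the first guarantee forces nearly linear regret already at $L=\sqrt T$.
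\end{remark}

\section{Cardinality as a Measure of Complexity - General Classes}

\subsection{Main Result}

No term of Corollary~\ref{cor:upper} can be improved by more than $\ell^{1/3}$, even for two classes and i.i.d.\ contexts with a known distribution.

\begin{theorem}\label{thm:lower}
Let $2\le K\le B\le T$, $\varepsilon\in[0,2]$ and $L\ge C\log T$. There are a context distribution and classes $\{f_0\}\subset\cH$ with $\log|\cH|\le L$ such that the following holds. If an algorithm has $\E R(T)\le B$ whenever $f^*=f_0$ and the noise has spread $\varepsilon$, then for some $f^*\in\cH$, with standard Gaussian noise,
\[
\E R(T)\ge c\min\left\{T,\ \ \sqrt{KTL}+\min\Big\{\frac{KTL}{B},\ T\Big(\frac{K^2}{B}\Big)^{1/3}+T\sqrt{K\varepsilon}\Big\}\right\}.
\]
For $\varepsilon=0$, the hypothesis is needed only for standard Gaussian noise.
\end{theorem}

\begin{corollary}\label{cor:alpha}
Fix $K\ge2$ and $\alpha\in(0,1/2]$, and let the noise be i.i.d. Expected regret $\widetilde O\big(T^{1-\alpha}(1+\log|\cH_{m^*}|)^{\alpha}\big)$ is attainable for all nested families of finite classes, without knowledge of $m^*$, if and only if
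\[
\alpha\le\alpha^*:=\frac{\sqrt3-1}{2}.
\]
\end{corollary}

\noindent\textbf{Discussion -} The classes are nested, so regret $B$ on the smallest class is also incurred on every larger one. This accounts for the remaining term $B$ of the upper bound. For $\varepsilon\ge1/K$, the trade-off becomes $\min\{T,B+KTL/B\}$, which has the form found in \cite{MZ21}. For $\varepsilon=0$, the price $KTL/B$ stops growing at $L=(B^2/K)^{1/3}$, where noticing a pattern becomes cheaper than learning it. The exponent $\alpha^*$ is the largest for which the curve $L\mapsto T^{1-\alpha}L^\alpha$ clears this corner. Since the lower bound has a known noise law and the upper bound does not, knowing the variance is of no further help.

\section{Sparsity as a Measure of Complexity - Finite Armed Setting}

\subsection{Problem Setup}

The classes in Theorem~\ref{thm:lower} depend on $B$ and $L$. We now exhibit the trade-off in one fixed linear problem. There are two arms, the context is uniform on $\{\pm1\}^{d-1}$, and
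\[
\phi(x,1)=(0,x),\qquad\phi(x,2)=(1,0,\dots,0).
\]
The mean reward is $\langle\theta^*,\phi(x,a)\rangle$ with $\|\theta^*\|_1\le1$, and the noise is standard Gaussian. The features are sub-Gaussian, and their second moment averaged over the arms is $I_d/2$. So the distributional assumptions of \cite[Section~5]{GSR21a} hold with dimension-free constants.

\subsection{Main Result}

\begin{theorem}\label{thm:sparse}
Let $2\le B\le T$ and $d\ge(CT)^{17}$. Suppose that an algorithm has $\E R(T)\le B$ for every $1$-sparse $\theta^*$. Then for every $d^*\ge2$ with $L:=d^*\log d\le\sqrt T$, there is a $d^*$-sparse $\theta^*$ with
\[
\E R(T)\ge c\Big(\sqrt{TL}+\min\big\{TL/B,\ TB^{-1/3}\big\}\Big).
\]
\end{theorem}

\noindent\textbf{Discussion -} Corollary~\ref{cor:upper} matches this for all $d^*$ at once. In particular, for $\alpha\le1/2$, regret $\widetilde O(T^{1-\alpha}(d^*)^\alpha)$ is attainable uniformly in $\theta^*$ exactly when $\alpha\le\alpha^*$. So when complexity means sparsity, the oracle rate $\widetilde O(\sqrt{d^*T})$ cannot hold uniformly, and an extra term such as the one in \cite{GSR21a} is unavoidable. When the support is known to be an initial segment of the coordinates, our upper bound applies, but we claim no matching lower bound. We have not optimized the exponent $17$.

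\section{Beyond Additive Noise - Exponential Family Rewards}

Let $\{P_\mu\}$ be a known natural exponential family on $\mathbb R$, indexed by its mean, and let $Y_t\sim P_{f^*(X_t,A_t)}$. We assume that the means lie in a compact interval inside the open range of means. After an affine change of the rewards, this interval is $[-1,1]$. Examples are Poisson, exponential and binomial rewards.

\begin{theorem}\label{thm:nef}
Allow all constants to depend on the family.
\begin{enumerate}
\item[(a)] If its support has at least three points, then the upper bound of Corollary~\ref{cor:upper} and the lower bound of Theorem~\ref{thm:lower} hold for these rewards with $\varepsilon=0$.
\item[(b)] If its support has two points, then both bounds hold with $\varepsilon=2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion -} In case (a), the algorithm changes only in the statistic $D_t$ and in its constants. The best exponent $\alpha$ is therefore $0$ when a round reports one coin flip, and $\alpha^*$ when it reports the average of two.

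\section{Conclusion}

We determined the price of model selection in contextual bandits with i.i.d.\ noise, and found it polynomially smaller than for general noise. Two questions remain. One is whether the factor $\ell^{1/3}$ is needed. The other is whether the trade-off for sparse classes can be reached in polynomial time: our reduction is efficient, but exponential weights over sparse vectors is not.

\appendix
\section*{Appendix}

\section{The Concentration Event}\label{app:conc}

Let $\E_t$ be the conditional expectation given everything before $A_t$ is drawn, and let $\rho_t$ be the level in round $t$. Fix $x\ge1$.

Let $U_t\in[0,1]$ be determined by the end of round $t$. By convexity, $\E_te^{U_t}\le e^{(e-1)\E_tU_t}$ and $\E_te^{-U_t}\le e^{-(1-1/e)\E_tU_t}$. By Ville's inequality, with probability at least $1-2e^{-x}$, for all $n$,
\begin{equation}\label{eq:mult}
\sum_{t\le n}U_t\le2\sum_{t\le n}\E_tU_t+2x,\qquad
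\sum_{t\le n}\E_tU_t\le2\sum_{t\le n}U_t+2x .
\end{equation}

Next write
\begin{equation}\label{eq:D}
D_t=e_t^2+\sigma_t^2+\xi_t,\qquad \xi_t=2e_t\eta_t+\eta_t^2-\sigma_t^2 .
\end{equation}
Given the past, $X_t$ and $A_t$, the variable $\xi_t$ is centered and sub-exponential, because $|e_t|\le2$. That is, $\E e^{u\xi_t}\le e^{C'u^2}$ for $|u|\le1/C'$, with $C'$ universal. If $w_t\in[0,1]$ is determined before $\eta_t$, then $\exp(\pm u\sum w_t\xi_t-C'u^2\sum w_t)$ is a supermartingale. Apply Ville's inequality with $u=\min\{1/C',\sqrt{x/V}\}$ for each $V\in[T]$, and then take the least $V\ge\sum_{t\le n}w_t$. With probability at least $1-2Te^{-x}$, for all $n\le T$,
\begin{equation}\label{eq:bern}
\Big|\sum_{t\le n}w_t\xi_t\Big|\le C\Big(\sqrt{x\textstyle\sum_{t\le n}w_t}+x\Big).
\end{equation}

Let $\mathcal G$ be the event that, for all $\rho\le\lambda$ in $\Lambda$,
\begin{itemize}
\item \eqref{eq:mult} holds for $r_t/2$, for $|e_t|/2$, for $\ind{\rho_t=\rho}v_t^\lambda$ and for $\ind{\rho_t=\rho}v_t^\lambda e_t^2/4$;
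\item \eqref{eq:bern} holds for $w_t=\ind{\rho_t=\rho}v_t^\lambda$ and for $w_t=\ind{\rho_t=\rho}$.
\end{itemize}
Since $|\Lambda|\le T$, taking $x=C\ell$ gives $\PP(\mathcal G)\ge1-\delta$. We choose $C_0$ so that the right side of \eqref{eq:bern} is at most $\frac12C_0(\sqrt{\ell\sum w_t}+\ell)$. Each level is used in at most one epoch, so these bounds apply to every initial segment of an epoch.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

We assume Lemma~\ref{lem:epoch} for now and work on $\mathcal G$. Consider a round with level $\rho$ and optimal arm $a^*$, and let $\lambda\in\Lambda$, $\lambda\ge\rho$. We have
\[
r_t=e_t(a^*)-\Delta_t(a^*)+\Delta_t(A_t)-e_t .
\]
By \eqref{eq:igw}, $\E_t\Delta_t(A_t)\le\rho\le\lambda$. The inequality $y\le z+y^2/(4z)$ with $z=\lambda+\Delta_t(a^*)$ gives
\[
e_t(a^*)-\Delta_t(a^*)\le\lambda+\sum_a\frac{e_t(a)^2}{4(\lambda+\Delta_t(a))}=\lambda+\frac K{4\rho}\E_t[v_t^\lambda e_t^2].
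\]
Hence $\E_tr_t\le2\lambda+\frac K{4\rho}\E_t[v_t^\lambda e_t^2]+\E_t|e_t|$.

Put $\bar\rho=\max\{B/T,2\sqrt{K\cE/T}\}$, and let $\lambda\in\Lambda$ with $\lambda\ge\bar\rho$. By Lemma~\ref{lem:epoch}(a), $\lambda$ is at least every level used. We sum the last bound over $t$ and apply \eqref{eq:mult}. The levels double, so $\sum_IK\ell/\rho_I\le2KT\ell/B\le2B$. Also $\ell\le B\le T\lambda$ and $\sum_t|e_t|\le\sqrt{T\cE}\le T\lambda$. We obtain
\begin{equation}\label{eq:master}
R(T)\le C\Big(T\lambda+\sum_I\frac K{\rho_I}\sum_{t\in I}v_t^\lambda e_t^2\Big).
\end{equation}
This holds for all such $\lambda$ simultaneously. For any target $\lambda_0\in[\bar\rho,1/2]$, the grid $\Lambda$ has a point in $[\lambda_0,2\lambda_0]$. If a target below exceeds $1/2$, the corresponding bound follows from $R(T)\le2T$.

\emph{First bound.} Take $\lambda_0=\bar\rho$. Since $v_t^\lambda\le1$ and $\rho_I\ge B/T$, \eqref{eq:master} gives $R(T)\le C(T\bar\rho+KT\cE/B)$.

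\emph{Second bound.} Take $\lambda_0=\max\{\bar\rho,(K^2\ell/B)^{1/3},\sqrt{K\varepsilon}\}$. By Lemma~\ref{lem:epoch}(b), the double sum in \eqref{eq:master} is at most
\[
C\sum_I\Big(T\rho_I+\frac{K\cE_I}\lambda+K\sqrt{\frac{\ell T}{\rho_I\lambda}}+\frac{\varepsilon K|I|}\lambda+\frac{K\ell}{\rho_I}\Big)
\le C\Big(T\lambda+\frac{K\cE}\lambda+KT\sqrt{\frac{\ell}{B\lambda}}+\frac{\varepsilon KT}\lambda+B\Big).
\]
Each of the five terms on the right is at most $T\lambda$, because $\lambda\ge\lambda_0$. Thus $R(T)\le CT\lambda_0$. The two bounds together prove the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

Let $I'$ be an initial segment of an epoch $I$, with $n=|I'|\ge1$. Let $\lambda\in\Lambda$, $\lambda\ge\rho_I$, and write $v_t=v_t^\lambda$ and $S=S_\lambda(I')\le n$. All sums below are over $I'$. By \eqref{eq:D},
\[
Z_\lambda(I')=\sum\Big(v_t-\frac Sn\Big)e_t^2+\sum\Big(v_t-\frac Sn\Big)(\sigma_t^2-\sigma^2)+\sum v_t\xi_t-\frac Sn\sum\xi_t .
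\]
By \eqref{eq:spread}, the second sum is a difference of two numbers in $[0,\varepsilon S]$. By \eqref{eq:bern} and $(S/n)\sqrt n\le\sqrt S$, each of the last two terms is at most $\frac12C_0(\sqrt{\ell S}+\ell)$ in absolute value. Therefore
\begin{equation}\label{eq:Z}
\Big|Z_\lambda(I')-\sum v_te_t^2+\frac Sn\sum e_t^2\Big|\le\Gamma(S).
\end{equation}

(a) If the test ends the epoch $I$, then \eqref{eq:Z} gives $\cE\ge\sum_{t\in I}v_te_t^2>T\rho_I^2/K$. So the next level $2\rho_I$ is less than $2\sqrt{K\cE/T}$. The first level is $B/T$.

(b) The last round of $I$ contributes at most $4$. Let $I'$ consist of the other rounds, and assume that it is non-empty. The test did not fire on $I'$, so \eqref{eq:Z} gives
\[
\sum v_te_t^2\le\frac{T\rho_I^2}K+2\Gamma(S)+\frac Sn\sum e_t^2 .
\]
We have $\E_tv_t=\sum_a\rho_I/(K(\lambda+\Delta_t(a)))\le q$, so $S\le2qn+C\ell$ by \eqref{eq:mult}. Hence $\Gamma(S)\le C(\sqrt{\ell qT}+\varepsilon qn+\ell)$. Since $\sum e_t^2\le\min\{\cE_I,4n\}$, the last term is at most $2q\cE_I+C\ell$. \qed

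\subsection{Proof of Lemma~\ref{lem:pred}}

Put $u_t(f)=(f-f^*)(X_t,A_t)\in[-2,2]$ and
\[
M_n=\sum_f\pi(f)\exp\Big(-\frac18\sum_{t\le n}\big(u_t(f)^2-2u_t(f)\eta_t\big)\Big).
\]
The summands of $M_{t-1}$ are proportional to the predictor's weights in round $t$. For $|u|\le2$, we have $\E e^{-u^2/8+u\eta_t/4}\le e^{-u^2/16}\le1-u^2/32$. The weighted mean of $u_t(f)$ is $-e_t$. By Jensen's inequality, the conditional mean of $M_t/M_{t-1}$ given the past, $X_t$ and $A_t$ is at most $1-e_t^2/32$. Hence $\E[M_Te^{\cE/32}]\le1$, and $\cE/32\le\log(1/\delta)-\log M_T$ with probability at least $1-\delta$.

Let $f$ witness the complexity bound. Then $\sum_tu_t(f)^2\le1$ and $\E\exp(-\frac14\sum_tu_t(f)\eta_t)\le e^{1/16}$. So $-\log M_T\le L+\frac18+\frac1{16}+\log(1/\delta)$ with probability at least $1-\delta$. Adding the two bounds proves the lemma. \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sparse}}

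Both theorems come from one construction. Let $k=K-1$. Arm $K$ is \emph{safe} and always has mean $\Delta/4$. Arms $1,\dots,k$ are \emph{risky}, and a pull of a risky arm is a \emph{query}. A context is an array $x=(x_{i,j})_{i\in[s],j\in[N]}$ of independent vectors, each uniform on the $2k$ signed standard basis vectors of $\mathbb R^k$. Under $f_0$, risky arms have mean $0$. For $J\in[N]^s$, put
\[
f_J(x,a)=\frac\Delta{\sqrt s}\sum_{i=1}^sx_{i,J_i}(a),\qquad a\in[k].
\]
Let $P_u=\mathcal N(u,1)$ and $\bar P=(1-\frac1k)P_0+\frac1{2k}(P_\Delta+P_{-\Delta})$. The noise is standard Gaussian, except that under $f_0$ a query returns a sample from a law $\nu\in\{P_0,\bar P\}$.

\begin{lemma}\label{lem:core}
There are universal constants $c_1,C_1$ such that the following holds. Let $k,s\le T$, $\min\{k,s\}=1$, $N\ge(C_1T)^{16}$, $0<\Delta\sqrt s\le1/2$ and $B\ge K$. Suppose that one of these conditions holds:
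\begin{enumerate}
\item[(i)] $\nu=P_0$ and $\Delta^2\le c_1ks\log N/T$;
\item[(ii)] $\nu=P_0$, \ $\E R(T)\le B$ under $f_0$, \ $\Delta\le c_1ks\log N/B$, \ and $\Delta^3\le c_1k^2/B$;
\item[(iii)] $\nu=\bar P$, \ $\E R(T)\le B$ under $f_0$, \ $\Delta\le c_1ks\log N/B$, \ and $s=1$.
\end{enumerate}
Then $\E R(T)\ge T\Delta/128$ under $f_J$, for some $J$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $s=1$, $N=\lfloor e^L\rfloor-1$ and $\cH=\{f_0,f_1,\dots,f_N\}$. Let $m$ be the largest of
\[
\sqrt{kL/T},\qquad\min\{kL/B,\ (k^2/B)^{1/3}\},\qquad\min\{kL/B,\ \sqrt{k\varepsilon}\},
\]
and let $\Delta=c\min\{1,m\}$ with $c$ small. Apply case (i), (ii) or (iii), according to which quantity is largest. In case (iii) the noise is admissible: $\bar P$ is centered, its moment generating function is at most $e^{(1+\Delta^2)u^2/2}\le e^{u^2}$, and its variance is $1+\Delta^2/k\le1+\varepsilon$. Since $k\ge K/2$, the claim follows.
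\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Here $k=1$. Let $N=\lfloor(d-1)/T\rfloor$, so that $N\ge(C_1T)^{16}$ and $\log N\ge\frac12\log d$. View $sN$ coordinates of the context as the array; the others only provide independent randomness. Then $f_0$ is $1$-sparse, and $f_J$ is $(s+1)$-sparse with $\ell_1$ norm $\Delta/4+\Delta\sqrt s\le1$.

For the term $\sqrt{TL}$, use case (i) with $s=d^*-1$ and $\Delta=c\sqrt{L/T}$. Here $\Delta\sqrt s\le cL/\sqrt T\le c$. For the other term, use case (ii) with $s=\min\{d^*-1,\lceil B^{2/3}\rceil\}$ and $\Delta=c\min\{L/B,B^{-1/3}\}$. Here $\Delta\sqrt s\le2c$ and $s\log N\ge\frac14\min\{L,B^{2/3}\}$, so the conditions hold for small $c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

Fix a universal $\beta>0$ with $3\sqrt{3\beta}\le1/128$. Put $n=T$ in case (i) and $n=\lceil4B/(\beta\Delta)\rceil$ otherwise, so that $n\ge k$. Put $h=\lceil2n/(\beta k)\rceil$. If $c_1$ is small enough in terms of $\beta$, then
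\begin{equation}\label{eq:budget}
(h+n/k)\,\Delta^2/s\le\tfrac12\log N,\qquad\text{and in case (ii),}\quad 2n\Delta^4/k^2\le\beta^2 .
\end{equation}

Draw $J$ uniformly. Say that $J$ is \emph{hit} in a round with context $x$ if the learner queries an arm $a$ with $x_{1,J_1}(a)\ne0$. Say that $J$ is \emph{alive} in a round if it was hit fewer than $h$ times before that round. We modify the experiment in two ways. After $n$ queries, the learner plays only the safe arm. Once $J$ is no longer alive, queries return samples from $\nu$. If $k=1$, then $h>n$ and $J$ is always alive.

Let $\mathcal B$ be the event that $J$ is hit at least $h$ times or, in cases (ii) and (iii), that $n$ queries are made. The real and modified experiments can be coupled so that they agree outside $\mathcal B$. From now on we work in the modified one.

Let $\Pi_t$ be the posterior of $J$ given the first $t-1$ rounds and the learner's random seed, and write $\Pi_t[\cdot]$ for posterior means. Conditioning further on $X_t$ and $A_t$ does not change it. Let $J'$ be a conditionally independent draw from $\Pi_t$, and put $\omega=N^{-1/4}\le(C_1T)^{-4}$.

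\paragraph{Step 1: the posterior stays diffuse.} We claim that $\PP(J_i=J_i')\le\omega$ for all $i$ and $t$. This probability equals $\E\sum_j\Pi_t(J_i=j)^2$. By Jensen's inequality, it can only increase if the other coordinates of $J$ are revealed, so we fix them.

Let $W_j$ be the likelihood ratio of the history under $J_i=j$ with respect to a reference law $Q$. For $s=1$, $Q$ is the law under $f_0$. For $s>1$, it is the law obtained by deleting the $i$-th summand of $f_J$. The history has density $\frac1N\sum_jW_j$ with respect to $Q$, and the posterior is proportional to $W_j$. Since $\sum_jW_j\ge(\sum_jW_j^2)^{1/2}$, the quantity to be bounded is
\[
\E_Q\frac{\sum_jW_j^2}{N\sum_jW_j}\le\frac1N\E_Q\Big(\sum_jW_j^2\Big)^{1/2}\le\frac1N\Big(\sum_j\E_QW_j^2\Big)^{1/2}.
\]
Each query multiplies the conditional mean of $W_j^2$ under $Q$ by a factor that is determined before the reward is drawn. For $s>1$, we have $k=1$ and the factor is $e^{\Delta^2/s}$. For $s=1$, the factor is $1$ if $j$ is not alive. Otherwise it is $\int(dP_u/d\nu)^2d\nu$, with $u=\pm\Delta$ if $j$ is hit and $u=0$ if not. This is at most $e^{u^2+\Delta^2/k}$, because
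\[
\frac{d\bar P}{dP_0}(y)=1-\frac1k+\frac1ke^{-\Delta^2/2}\cosh(\Delta y)\ge e^{-\Delta^2/(2k)} .
\]
There are at most $n$ queries, and at most $h$ hits while $j$ is alive. By \eqref{eq:budget}, the product of the factors is at most $\sqrt N$ on every path. Thus $\E_QW_j^2\le\sqrt N$, which proves the claim.

\paragraph{Step 2: posterior means of centered functions are small.} Let $\psi_J(x)\in[-1,1]$ be a function, possibly depending on the past, that depends on $x$ only through $(x_{i,J_i})_{i\le s}$ and has mean zero over $x$. If $J$ and $J'$ differ in every coordinate, then $\psi_J(X_t)\psi_{J'}(X_t)$ has mean zero over $X_t$. So Step 1 gives
\[
\E\big(\Pi_t[\psi_J(X_t)]\big)^2=\E\big[\psi_J(X_t)\psi_{J'}(X_t)\big]\le s\omega .
\]
Let $\chi_J$ indicate that $J$ is alive in round $t$. For each $a\in[k]$, consider the five functions
\[
\chi_Jf_J(x,a),\quad
\chi_J\Big(f_J(x,a)^2-\frac{\Delta^2}k\Big),\quad
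\chi_J\Big(\ind{x_{1,J_1}(a)=\pm1}-\frac1{2k}\Big),\quad
\ind{x_{1,J_1}(a)\ne0}-\frac1k ,
\]
where the third expression is taken once with each sign. Let $U_t$ be the largest absolute value among these $5k$ posterior means. Then $\E U_t^2\le5ks\omega$. Since $k,s\le T$, a large enough $C_1$ ensures
\begin{equation}\label{eq:U}
\sum_t\E U_t\le1,\qquad12k\sum_t\E U_t^2\le\beta^2 .
\end{equation}
A query hits $J$ with posterior probability at most $1/k+U_t$. So the expected number of hits is at most $n/k+1\le2n/k$, and $h$ hits occur with probability at most $\beta$.

\paragraph{Step 3: the learner makes few queries.} This step concerns cases (ii) and (iii). Let $\nu_t$ be the law of the reward of a query in round $t$, given the past, $X_t$ and $A_t$.

In case (ii), $\nu_t$ is the posterior mixture of the laws $P_{g_J}$, where $g_J=\chi_Jf_J(X_t,A_t)$ and $|g_J|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
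\begin{equation}\label{eq:chi}
\chi^2(\nu_t\|\nu)=(\Pi_t\otimes\Pi_t)\big[e^{g_Jg_{J'}}\big]-1\le\Pi_t[g_J]^2+\Pi_t[g_J^2]^2\le3U_t^2+2\Delta^4/k^2 .
\end{equation}

In case (iii), both $\nu_t$ and $\nu$ are mixtures of $P_\Delta$, $P_{-\Delta}$ and $P_0$. Their weights differ by at most $U_t$, $U_t$ and $2U_t$ respectively, and $P_0$ is absent from both if $k=1$. By data processing, $\chi^2(\nu_t\|\nu)\le4kU_t^2+8U_t^2\le12kU_t^2$.

The Kullback--Leibler divergence is at most the $\chi^2$ divergence. By the chain rule, \eqref{eq:budget} and \eqref{eq:U}, the divergence of the law of the history from its law under $f_0$ is at most $2\beta^2$. By Pinsker's inequality, their total variation distance is at most $\beta$. Under $f_0$ every query costs $\Delta/4$, so $n$ queries are made with probability at most $4B/(n\Delta)\le\beta$. Together with Step 2, this gives $\PP(\mathcal B)\le3\beta$ in all three cases.

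\paragraph{Step 4: the regret.} Let $R=\sum_t(\max_af_J(X_t,a)-f_J(X_t,A_t))$. In each round, some risky arm has mean at least $\Delta/2$ with probability at least $3/32$. For $s=1$ this probability is $1/2$. For $k=1$ the claim follows from the Paley--Zygmund inequality and symmetry, as a normalized Rademacher sum has fourth moment at most $3$. Hence $\E\max_af_J(X_t,a)\ge\Delta/4+3\Delta/128$. On the other hand, Step 1 gives
\[
\sum_{a\le k}\E\big(\Pi_t[f_J(X_t,a)]\big)^2=\frac{\Delta^2}s\sum_{i\le s}\PP(J_i=J'_i)\le\Delta^2\omega ,
\]
so $\E f_J(X_t,A_t)\le\Delta/4+\Delta\sqrt\omega\le\Delta/4+\Delta/128$. Thus $\E R\ge2T\Delta/128$.

Each summand of $R$ is at most $\Delta/4+2\max_{a\le k}|f_J(X_t,a)|$, and $\E\sum_{a\le k}f_J(X_t,a)^2=\Delta^2$. Hence $(\E R^2)^{1/2}\le3T\Delta$. The regret in the real experiment, averaged over $J$, is therefore at least
\[
\E[R\,\mathbf 1_{\mathcal B^c}]\ge\frac{2T\Delta}{128}-3T\Delta\sqrt{3\beta}\ge\frac{T\Delta}{128}.
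\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:alpha}}

We ignore logarithmic factors, treat $K$ as a constant, and take $B=T^{1-\alpha}$. A minimum is at most a weighted geometric mean, so
\[
\min\{TL/B,\ TB^{-1/3}\}\le(TL/B)^\alpha\,(TB^{-1/3})^{1-\alpha}=L^\alpha\,T^{(2\alpha^2-\alpha+2)/3},
\]
with equality at $L=B^{2/3}$. The exponent of $T$ is at most $1-\alpha$ exactly when $2\alpha^2+2\alpha\le1$, that is, when $\alpha\le\alpha^*$.

If $\alpha\le\alpha^*$, Corollary~\ref{cor:upper} gives the guarantee, since $\sqrt{TL}\le T^{1-\alpha}L^\alpha$ for $L\le T$ and the case $L>T$ is trivial. If $\alpha>\alpha^*$, the guarantee would give regret at most $B$ on $\{f_0\}$. Theorem~\ref{thm:lower} with $L=B^{2/3}$ then contradicts it by a power of $T$. For such $\alpha$ we have $B^{2/3}=o(\sqrt T)$, so Theorem~\ref{thm:sparse}, with $d$ polynomial in $T$, gives the same contradiction for sparse classes. \qed

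\section{\alg{} for Exponential Families: Proof of Theorem~\ref{thm:nef}}

Constants in this section depend on the family. Let $p_\mu$ be the density of $P_\mu$, and let $V(\mu)>0$ be its variance. Then $\partial_\mu p_\mu(y)=p_\mu(y)(y-\mu)/V(\mu)$, and so
\[
\partial_\mu^2p_\mu=\frac{p_\mu\,q_\mu}{V(\mu)^2},\qquad q_\mu(y)=(y-\mu)^2-V'(\mu)(y-\mu)-V(\mu).
\]
The laws $P_\mu$, $|\mu|\le1$, are uniformly sub-exponential.

\paragraph{Upper bound in (a).} Let $g(y)=\sqrt{1+y^2}$ and $G(\mu)=\int g\,dP_\mu$. Since $q_\mu(\mu)<0$, the quadratic $q_\mu$ has two distinct real roots. Let $\bar g$ be the affine function that agrees with $g$ at these roots. Differentiating $\int dP_\mu=1$ and $\int y\,dP_\mu=\mu$ twice shows that $q_\mu$ is orthogonal to affine functions. Therefore
\[
G''(\mu)=V(\mu)^{-2}\int(g-\bar g)\,q_\mu\,dP_\mu .
\]
By strict convexity of $g$, the integrand is positive except at the two roots. The support has a third point, so $G''>0$. Put $g_0=\frac12\min_{[-1,1]}G''>0$. With $\hat y_t=\hat f_t(A_t)$, run \alg{} with $\varepsilon=0$ and
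\[
D_t=\big(g(Y_t)-G(\hat y_t)-G'(\hat y_t)(Y_t-\hat y_t)\big)/g_0 .
\]
By Taylor's theorem, the conditional mean $b_t$ of $D_t$ satisfies $e_t^2\le b_t\le\kappa e_t^2$ for a constant $\kappa$. Since $g$ grows linearly, $\xi_t=D_t-b_t$ is uniformly sub-exponential. So \eqref{eq:D} holds with $b_t$ in place of $e_t^2$ and $0$ in place of $\sigma_t^2$, and the proof of Lemma~\ref{lem:epoch} applies to $b_t$. Its conclusions follow for $e_t^2$, with $\cE$ and $\cE_I$ multiplied by $\kappa$. The proof of Theorem~\ref{thm:upper} makes no other use of the noise. The proof of Lemma~\ref{lem:pred} evaluates the moment generating function of $\eta_t$ only at arguments bounded by four times the learning rate. It therefore applies once the rate $1/8$ is replaced by a small enough constant.

\paragraph{Lower bound in (a).} Use the construction of Lemma~\ref{lem:core} with $s=1$, the laws $P_u$ of the family, and $\nu=P_0$. Near $u=0$, the map $u\mapsto dP_u/dP_0$ is twice continuously differentiable in $L^2(P_0)$. So for small $|u|$,
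\[
\big\|dP_u/dP_0-1-uy/V(0)\big\|_{L^2(P_0)}\le Cu^2 .
\]
In cases (i) and (ii), the Gaussian form was used in two places. In Step 1, the factor $\int(dP_u/dP_0)^2dP_0$ is now at most $e^{Cu^2}$. In \eqref{eq:chi}, the triangle inequality in $L^2(P_0)$ now gives $\chi^2(\nu_t\|\nu)\le C(\Pi_t[g_J]^2+\Pi_t[g_J^2]^2)$. Both changes affect only constants.

\paragraph{Part (b).} The noise is bounded, so after rescaling, Corollary~\ref{cor:upper} applies with $\varepsilon=2$. For the lower bound, a law on two given points is an affine function of its mean, and hence $\bar P=P_0$. So case (iii) of Lemma~\ref{lem:core} is available within the family, with no restriction from $\varepsilon$. Step 1 holds as in (a), and the data processing argument of Step 3 is valid for any laws $P_u$. Cases (i) and (iii) give regret at least $c\min\{T,\sqrt{KTL}+KTL/B\}$. \qed

\end{document}
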